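# The Famine of Forte with Target-Dependent Information Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Famine of Forte for decomposable success metrics limits the proportion of targets that one information resource can favor. It quickly becomes vacuous when the resource may be chosen to suit the target. We study the proportion of targets that none of $N$ resources favors. We bound this proportion sharply, up to a constant factor per resource, until the success threshold comes within $O(N/|\Omega|)$ of uniform sampling. For fixed $N$ and small advantages, we obtain its leading constant and identify the optimal algorithms. We also find, for all parameters, the exact threshold at which it vanishes.

## 1 INTRODUCTION

Suppose an algorithm searches a space of $n$ elements for a target of size $k$, so that uniform sampling succeeds with probability $p=k/n$. Sam et al. (2020) proved that, under any decomposable metric, the algorithm reaches success level $q$ on at most a proportion $p/q$ of all target-resource pairs. This count treats the target and the resource as independent. In learning, however, the resource is selected because of the target, as when one picks the best of $N$ pretrained models for a task. Their theorem then bounds the proportion of favored targets by $Np/q$. If $q\le2p$, this says nothing about even two resources.

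We show that the famine lasts much longer. It is governed by the margin $\sigma=qn-k$, and it continues until $N$ has the order of $\sigma$. We determine how many targets remain unfavored along the way and exactly when the last one can disappear.

## 2 RELATED WORK

Montañez (2017) proved the Famine of Forte for the expected per-query probability of success, and Sam et al. (2020) extended it to decomposable metrics. Both proofs rest on Markov's inequality.

For one resource, finding the best bound is equivalent to maximizing the size of a hypergraph with a given fractional matching number (Alon et al., 2012). Much is known about this case. Frankl (2013) proved the Erdős matching conjecture in a linear range, and Iarovikova et al. (2026) proved it for all large $n$. Wen and Lv (2026) treated thresholds immediately above $p$. For independent scalar summands, the inequality of Feige (2006) has been followed by the sharp bounds of Ling (2026) and Chi et al. (2026). Applied to $N$ resources through a union bound or through matching numbers, these results require $N=O(q/p)$.

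If $q>1/2$, the targets favored by one resource intersect pairwise. Unions of intersecting families were studied by Kleitman (1966), Frankl and Füredi (1986), and Ellis and Lifshitz (2019). The last of these works finds the largest union of $N$ such families when $n\ge2k+C(N)k^{2/3}$. An extension to $n\ge 2k+C(N)\sqrt k$ is announced in the preprint *Star-complemented families* (2026). Our block examples follow the idea of Frankl and Füredi's construction.

The existence of one unfavored target is a Kneser-type question (Lovász, 1978; Alon et al., 1986). The closest result for general thresholds is due to Bogdanov and Chelnokov (2013). They bounded the number of nonnegative vectors needed to collect a given rational fraction of their total, and showed that the bound is sharp when the number of vectors is large enough.

### 2.1 Distinctions from Prior Work

The theorem of Bogdanov and Chelnokov supplies one unfavored target, whereas we count such targets. Our bounds allow arbitrarily small $p$ and $q$, where favored targets need not intersect. We also show that their bound, minimized over the rational fraction, is attained for all parameters. We claim no improvement on the known results for $N=1$.

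## 3 BACKGROUND

### 3.1 The Search Framework

A search problem consists of a finite space $\Omega$, a target $T\subseteq\Omega$, and an information resource $f$. Throughout, $n=|\Omega|$, the family of targets of size $k\geq1$ is $\tau_k$, and $p=k/n$. Resources come from a set $\mathcal B$ of size $N$, which we identify with $\{1,\dots,N\}$.

### 3.2 Decomposability and the Famine of Forte

A metric $\phi$ is *decomposable* if each resource $f$ determines a probability distribution $P_f$ on $\Omega$, not depending on $T$, with $\phi(T,f)=P_f(T)$. Examples include the expected per-query and final-query probabilities of success. Under either example, any list $P_1,\dots,P_N$ is realized by the algorithm that always samples from $P_f$ when given $f$.

For $q\in(0,1]$, the Famine of Forte (Sam et al., 2020) states that
$$
\frac{|\{(T,f)\in\tau_k\times\mathcal B:\phi(T,f)\ge q\}|}{|\tau_k|\,|\mathcal B|}\le\frac pq. \tag{3.1}
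$$

## 4 PRELIMINARIES

This section defines the quantity we study and states our two main lemmata. Their proofs are in the Appendix.

### 4.1 Starved Targets

**Definition 4.1.** A set $T$ is **starved** if $\phi(T,f)<q$ for every $f\in\mathcal B$. Let $U$ be the proportion of starved sets in $\tau_k$, and let $U^*$ be the minimum of $U$ over all $P_1,\dots,P_N$. For $q>p$, define
$$
\sigma=qn-k,\qquad \rho=\min\Big\{1,\frac{\sigma}{\sqrt{kN}}\Big\}.
$$

If $T$ is uniform on $\tau_k$ and $F\in\mathcal B$ depends on $T$ in any way, then $\Pr(\phi(T,F)\ge q)\le1-U$. Equality holds when $F$ is the best resource for $T$. Thus $1-U^*$ is the optimal replacement for $p/q$ in (3.1) once independence is dropped.

### 4.2 Centering and Variance Reduction

For $y\in[0,1]^\Omega$, let $\mu_y$ be the law of the random set $Y$ that contains each $i$ independently with probability $y_i$. We write $Y_i$ for the indicators and $\mu_\theta$ when all $y_i=\theta$. We also write $V(y)=\sum_i y_i(1-y_i)$ and $u(S)=\sum_{i\in S}u_i$.

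The first lemma tilts the sampling probabilities and rescales the resources, so that each has unit slack and their sum is nearly constant. It uses a regularized analytic center (Sonnevend, 1986).

**Lemma 4.2 (Centering).** *Let $\theta\in(0,1)$ and $\eta,\varepsilon>0$. There are $s_1,\dots,s_N>0$, a number $\lambda$, and $u\in\mathbb R^\Omega$ with $\sum_i u_i=0$ such that, with*
$$
\xi_{if}=nP_f(i)/s_f,\qquad x_i=\sum_f\xi_{if},\qquad y^0_i=\theta(1+u_i),
$$
*the following hold.*

1. *$\varepsilon u_i=\max\{\lambda-x_i,-\varepsilon\}$ and $0\le\lambda\le\sum_f1/s_f\le N/\eta$.*
2. *$\varepsilon\theta\sum_i u_i^2\le\theta\sum_i|u_i||x_i-\lambda|\le N$.*
3. *$nP_f(S)<\theta n+\eta$ if and only if $\sum_i\xi_{if}(\mathbf 1_S(i)-y_i^0)<1$.*
4. *If all $y_i^0\le1$, then $\mu_{y^0}(\{S\})\le e^{u(S)/(1-\theta)}\mu_\theta(\{S\})$ for every $S\subseteq\Omega$.*

The second lemma removes randomness while preserving linear constraints, and bounds the cost in probability. Moving within the kernel of the constraints goes back to Beck and Fiala (1981). Accounting for the cost was suggested by stochastic localization (Eldan, 2020).

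**Lemma 4.3 (Variance Reduction).** *Let $\mathcal E$ be a family of subsets of a finite set $E$, and let $A$ be a matrix with $m\ge1$ rows and columns indexed by $E$. Let $y^0\in[0,1]^E$, $u\in\mathbb R^E$ and $V_0\ge m$. Let $R>0$ satisfy $R\ge\sum_i u_i^2y^0_i(1-y^0_i)$. Then some $y\in[0,1]^E$ satisfies $Ay=Ay^0$, $V(y)\le3V_0$,*
$$
(u\cdot(y-y^0))^2+2\sum_i u_i^2y_i(1-y_i)\le4R,
$$
*and*
$$
\mu_{y^0}(\mathcal E)\ge2^{-2-m/2}\Big(\frac{V_0}{\max\{V_0,V(y^0)\}}\Big)^{m/2}\mu_y(\mathcal E).
$$

## 5 RESULTS

The bounds on success below hold for every algorithm and every decomposable metric. Full proofs appear in the Appendix.

### 5.1 The Famine of Forte Under Dependence

We first determine the order of $U^*$, uniformly in all parameters.

**Theorem 5.1 (The Famine of Forte Under Dependence).** *There is an absolute constant $C$ such that, whenever $k\le n/2$ and $\sigma\ge640N$,*
$$
\max\Big\{1-\frac{Np}{q},\ e^{-CNp/q}\rho^{N-1}\Big\}\le U^*\le\min\Big\{e^{-Np/(2q)},\ (C\rho)^{N-1}\Big\}.
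$$

The term $1-Np/q$ is what (3.1) provides. If $\rho=1$, the theorem gives $U^*=e^{-\Theta(Np/q)}$. If $\rho<1$, it gives $U^*=e^{O(N)}\rho^{N-1}$, where the $O(N)$ term may have either sign. For example, at $q=2p$ the earlier bound is vacuous for two resources, while Theorem 5.1 applies to as many as $k/640$.

### 5.2 Optimality of Equal Specialization

For small advantages, we can find the constant and the algorithms that achieve it.

**Theorem 5.2 (Optimality of Equal Specialization).** *Fix $N\ge2$. Along any sequence of parameters with $k\le n/2$, $\sigma\to\infty$ and $\sigma/\sqrt k\to0$,*
$$
U^*=(1+o(1))\,\frac{N^{N/2}}{(N-1)!}\left(\frac{\sigma}{\sqrt{2\pi k(1-p)}}\right)^{N-1}.
$$
*This value is attained asymptotically by uniform distributions on $N$ disjoint blocks that partition $\Omega$ as equally as possible. Conversely, if $U=(1+o(1))U^*$, then there are partitions $\Omega=\Omega_1\cup\dots\cup\Omega_N$ with $\|P_f-\frac Nn\mathbf 1_{\Omega_f}\|_1\to0$ for every $f$.*

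In this range, the essentially unique best use of $N$ resources is to give each its own equal share of the search space.

### 5.3 The End of the Famine

Finally, we ask what success can be guaranteed on every target. Let
$$
Q=\max_{P_1,\dots,P_N}\ \min_{T\in\tau_k}\ \max_f P_f(T),
$$
so that $U^*=0$ exactly when $q\le Q$.

**Theorem 5.3 (The End of the Famine).** *If $k+N-1\le n$, then*
$$
Q=\min_{1\le b\le n}\ \frac1b\left\lceil\frac{b(k+N-1)-N+1}{n}\right\rceil\ \le\ \frac{k+N-1}{n},
$$
*where $b$ ranges over integers. The inequality is an equality if $\gcd(k+N-1,n)\ge N$. If $k+N-1>n$, then $Q=1$.*

The upper bound on $Q$ comes from Bogdanov and Chelnokov (2013), and our contribution is that it is always attained. In the worst case, $N$ resources are worth at most $N-1$ additional target elements. Since $U^*$ can vanish at $\sigma=N-1$, the hypothesis on $\sigma$ in Theorem 5.1 is necessary up to its constant.

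## 6 CONCLUSION

Choosing the resource to suit the target leaves a definite proportion of targets unfavored, until the number of resources is comparable to $qn-k$. We have found the order of this proportion, its leading constant for small advantages, and the exact point at which it can vanish. Our counting results do not cover margins below $640N$ or targets larger than half the space, and we have not optimized the constants in Theorem 5.1.

## 7 APPENDIX

We use the following known results.

- **Harris (1960).** Under $\mu_y$, an intersection of decreasing events has probability at least the product of their probabilities.
- **Bollobás and Thomason (1987).** If a family closed under subsets contains a proportion $U_j$ of the $j$-sets, then $U_j\ge U_l^{j/l}\ge U_l$ for $1\le j\le l\le n$.
- **Bogdanov and Chelnokov (2013).** Given $n$ nonnegative vectors in $\mathbb R^N$ and a fraction $r/b\in(0,1)$, one can choose at most $N-1+\lceil(rn-N+1)/b\rceil$ of them whose sum is coordinatewise at least $r/b$ times the total.
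- **Cantelli and Bernstein.** If $Z$ has mean zero and variance $v$, and $t>0$, then $\Pr(Z<t)\ge1/(1+v/t^2)$. If $Z$ is also a sum of independent centered terms of absolute value at most $1$, then $\Pr(Z\ge t)\le\exp(-t^2/(2v+2t/3))$.
- **Binomial estimates.** A binomial variable of variance $v>0$ has atoms of size $O(v^{-1/2})$. If its mean is an integer $k\ge1$, the atom at $k$ is at least a constant times $k^{-1/2}$. As $v\to\infty$, the atoms within $o(\sqrt v)$ of the mean are $(1+o(1))(2\pi v)^{-1/2}$.

### 7.1 Lemmata

**Proof of Lemma 4.2.** Put $s_f(u)=\eta-\theta n\sum_i u_iP_f(i)$. Maximize
$$
\sum_f\log s_f(u)-\frac{\varepsilon\theta}2\sum_i u_i^2
$$
subject to $u_i\ge-1$, $\sum_i u_i=0$, and all $s_f(u)>0$. The point $u=0$ is feasible, the domain is bounded, and the objective tends to $-\infty$ when some $s_f\to0$. Hence a maximizer exists.

The Lagrange conditions give a number $\lambda$ with $x_i+\varepsilon u_i\ge\lambda$, and equality when $u_i>-1$. This is the formula in part 1. Averaging the inequality over $i$ gives $\lambda\le\sum_f1/s_f$. Some $u_i$ is nonnegative, so $\lambda\ge0$. Dividing the definition of $s_f$ by $s_f$ and summing over $f$ gives
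$$
N=\eta\sum_f\frac1{s_f}+\theta\sum_i u_i(\lambda-x_i).
$$
Since $u_i(\lambda-x_i)=|u_i||x_i-\lambda|\ge\varepsilon u_i^2$, parts 1 and 2 follow.

Part 3 follows from $n\sum_i y_i^0P_f(i)=\theta n+\eta-s_f$. For part 4, the likelihood ratio is
$$
\prod_{i\in S}(1+u_i)\prod_{i\notin S}\Big(1-\frac{\theta u_i}{1-\theta}\Big).
$$
Its factors are nonnegative, so we may apply $1+t\le e^t$ and use $\sum_i u_i=0$. ∎

**Proof of Lemma 4.3.** We prove the statement with $\mu_y(\mathcal E)$ replaced by $\Gamma(y)=\mathbb E_{\mu_y}W(Y)$, for a strictly positive function $W$. Taking $W=\mathbf 1_{\mathcal E}+1/j$ and a convergent subsequence of the resulting points then proves the lemma.

Write $v_i=y_i(1-y_i)$ and $K=2+m/2$. Define
$$
\psi(y)=1-\frac{(u\cdot(y-y^0))^2+2\sum_i u_i^2v_i}{4R},
$$
$$
\Psi(y)=\log\Gamma(y)+\frac m2\log\max\{V(y)-2m,V_0\}-K\log\psi(y).
$$
We have $\psi\le1$ and $\psi(y^0)\ge1/2$. Since $\Psi\to\infty$ as $\psi\to0$, the function $\Psi$ has a minimizer $y$ on the set $\{y\in[0,1]^E:Ay=Ay^0,\ \psi(y)>0\}$. The inequalities $\psi(y)>0$ and $\Psi(y)\le\Psi(y^0)$ give the two displayed conclusions. It remains to show that $V=V(y)\le V_0+2m$.

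Suppose otherwise, and let $J=\{i:0<y_i<1\}$. Let $\nu$ be the probability measure proportional to $W\mu_y$. For $i\in J$, put
$$
\chi_i=(Y_i-y_i)/v_i,\qquad g_i=\mathbb E_\nu\chi_i,\qquad d_i=\mathbb E_\nu\chi_i^2.
$$
The identity $v_i\chi_i^2=1+(1-2y_i)\chi_i$ gives $v_id_i\le1+|g_i|$.

Take $h$ supported on $J$ with $Ah=0$. The derivative of $\Psi$ along $h$ vanishes, so the derivatives of its three terms can be written $\alpha$, $\beta$ and $-(\alpha+\beta)$, where $\alpha=g\cdot h$. Set $\gamma=m/(V-2m)$ and $\ell=K/(2R\psi(y))$. Since $\Gamma$ is multilinear, the second derivatives of the three terms are
$$
\mathbb E_\nu(h\cdot\chi)^2-\sum_i d_ih_i^2-\alpha^2,\qquad-\gamma\sum_i h_i^2-\frac{2\beta^2}m,
$$
$$
\ell\Big((u\cdot h)^2-2\sum_i u_i^2h_i^2\Big)+\frac{(\alpha+\beta)^2}K.
$$
Their sum is nonnegative. By Cauchy–Schwarz, $(\alpha+\beta)^2/K\le\alpha^2/2+2\beta^2/m$. Therefore
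$$
\mathbb E_\nu(h\cdot\chi)^2-\tfrac12(g\cdot h)^2+\ell(u\cdot h)^2\ \ge\ \sum_i D_ih_i^2,\qquad D_i=d_i+\gamma+2\ell u_i^2.
$$

The left side is a positive semidefinite form on $\mathbb R^J$. Let $M$ be its matrix and $D=\operatorname{diag}(D_i)$. The inequality holds on a subspace of codimension at most $m$, so $D^{-1/2}MD^{-1/2}$ has at least $|J|-m$ eigenvalues that are at least $1$. Its trace is thus at least $|J|-m$, which means that
$$
\sum_{i\in J}\frac{g_i^2/2+\gamma+\ell u_i^2}{D_i}\le m. \tag{7.1}
$$

Put $c=\gamma/(1+\gamma)=m/(V-m)$. Using $v_i\le1/4$, $c\le\min\{1,\gamma\}$ and $c|g_i|\le(c^2+g_i^2)/2$, we obtain
$$
cv_iD_i\le c+\frac{c^2}2+\frac{g_i^2}2+\frac{c\gamma}4+\ell u_i^2\le\frac{g_i^2}2+\gamma+\ell u_i^2.
$$
The left side of (7.1) is therefore at least $cV=mV/(V-m)>m$, a contradiction. ∎

Theorem 5.2 also needs a local limit estimate that tolerates degenerate covariances. Its proof follows the classical smoothing method (Stone, 1965; Breiman, 1968).

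**Lemma 7.1 (Local Limit).** *Fix a continuous, compactly supported $w:\mathbb R^N\to\mathbb R$ and $\eta>0$. There is $\delta>0$ with the following property. Let $Y\sim\mu_y$, $v_i=y_i(1-y_i)$ and $V=\sum_i v_i\ge1/\delta$. Let $z_i\in\mathbb R^N$ satisfy $\|z_i\|_1\le\delta$ and $\sum_i v_iz_i=0$. Let $Z=\sum_i(Y_i-y_i)z_i$ have covariance $\Sigma$, and let $G\sim\mathcal N(0,\Sigma)$. Then, for all $z\in\mathbb R^N$ and all integers $j$ with $|j-\sum_i y_i|\le\delta\sqrt V$,*
$$
\Big|\sqrt{2\pi V}\,\mathbb E\big[w(Z+z)\mathbf 1_{|Y|=j}\big]-\mathbb Ew(G+z)\Big|\le\eta\det(I+\Sigma)^{-1/2}.
$$

*Proof.* Put $D=\det(I+\Sigma)^{-1/2}$. For fixed $c>0$, the integral of $e^{-c\,\omega^\top\Sigma\omega}$ over a fixed bounded set is $O(D)$, by comparison with $e^{-c\,\omega^\top(I+\Sigma)\omega}$.

First suppose instead that $w$ is band-limited, meaning that $w(z)=\int\hat w(\omega)e^{\mathrm i\omega\cdot z}d\omega$ with $\hat w$ bounded and compactly supported. With $t_i=t+\omega\cdot z_i$, Fourier inversion gives
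$$
\mathbb E\big[w(Z+z)\mathbf 1_{|Y|=j}\big]=\frac1{2\pi}\int\!\!\int_{-\pi}^{\pi}\hat w(\omega)e^{\mathrm i\omega\cdot z-\mathrm it(j-\sum y_i)}\prod_i\mathbb Ee^{\mathrm it_i(Y_i-y_i)}\,dt\,d\omega.
$$
For small $\delta$ we have $|t_i|\le4$. The $i$th factor then has modulus at most $e^{-cv_it_i^2}$, and differs from $e^{-v_it_i^2/2}$ by $O(v_i|t_i|^3)$. Also
$$
X:=\sum_i v_it_i^2=Vt^2+\omega^\top\Sigma\omega.
$$
By telescoping, the product differs from $e^{-X/2}$ by $O((|t|+\delta)e^{-cX/2})$. Moreover, $|e^{-\mathrm it(j-\sum y_i)}-1|\le\delta\sqrt V|t|$. Integrating these errors and extending the Gaussian integral in $t$ to $\mathbb R$ bounds the difference in the lemma by $O((\delta+V^{-1/2})D)$.

Now fix a strictly positive band-limited function $h$, such as
$$
h(z)=\prod_f\frac{\sin^2z_f+\sin^2(\sqrt2z_f)}{z_f^2}.
$$
By the above, both terms in the lemma are $O(D)$ when evaluated at $h$. Given a compactly supported continuous $w$ and $\eta'>0$, convolving $w/h$ with a Fejér kernel gives a band-limited $g$ with $|w-gh|\le\eta'h$. The first case applies to $gh$, and replacing $w$ by $gh$ costs $O(\eta'D)$. Choose $\eta'$ small and then $\delta$ small. ∎

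### 7.2 Proofs of Theorems

**Proof of Theorem 5.1.** All implied constants in this proof are absolute. The bound $U\ge1-Np/q$ follows from (3.1).

*Upper bounds.* First let the $P_f$ be uniform on disjoint sets of size $s=\lfloor1/q\rfloor\ge1/(2q)$. These sets fit in $\Omega$ because $qn\ge N$. A starved target avoids all of them, so $U\le(1-p)^{Ns}\le e^{-Np/(2q)}$.

The second upper bound is trivial for $N=1$. For $N\ge2$, partition $\Omega$ as equally as possible into blocks of sizes $n_f$, and let $P_f$ be uniform on block $f$. A target with $j_f$ elements in block $f$ is starved exactly when all $j_f\le\lceil qn_f\rceil-1$. Put
$$
d=\sum_f(\lceil qn_f\rceil-1)-k\in[\sigma-N,\sigma).
$$
There are $\binom{d+N-1}{N-1}\le(2e\sigma/N)^{N-1}$ integer vectors $(j_f)$ that obey these bounds and sum to $k$. Each has probability
$$
\frac{\prod_f\Pr(\mathrm{Bin}(n_f,p)=j_f)}{\Pr(\mathrm{Bin}(n,p)=k)}\le e^{O(N)}(N/k)^{(N-1)/2}. \tag{7.2}
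$$
Together with $U\le1$, this gives $U^*\le(C\rho)^{N-1}$.

*Lower bound for moderate margins.* We first prove that
$$
U\ge e^{-O(N)}\rho^{N-1}\qquad\text{if }k\le n/2\text{ and }128N\le\sigma\le2k/5. \tag{7.3}
$$

Apply Lemma 4.2 with $\theta=(k+\sigma/2)/n\le3/5$, $\eta=\sigma/2$ and $\varepsilon=1/32$. Then $\theta n+\eta=qn$, and
$$
\lambda\le2N/\sigma\le1/64,\qquad -1\le u_i\le1/2,\qquad\theta\sum_i u_i^2\le32N.
$$
Thus $y^0\in[0,1]^\Omega$ and $\sum_i y_i^0=k+\sigma/2$. On the support $E=\{i:u_i>-1\}$ of $y^0$, we have $x_i=\lambda-\varepsilon u_i$. Define
$$
\mathcal E=\{S\subseteq E:\ S\text{ is starved},\ k\le|S|\le k+\sigma,\ u(S)\le120N\}.
$$

Apply Lemma 4.3 on $E$ with $m=N$, $R=64N$ and $V_0=\sigma^2/(128^2N)\ge N$. As rows of $A$, take the all-ones vector and the vectors $(\xi_{if}-\xi_{iN})_{i\in E}$ for $f<N$. The resulting point $y$, with $v_i=y_i(1-y_i)$, satisfies
$$
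\sum_i y_i=k+\frac\sigma2,\quad\sum_i v_i\le3V_0,\quad|u\cdot(y-y^0)|\le16\sqrt N,\quad\sum_i u_i^2v_i\le128N.
$$
The $N$ numbers $\sum_i\xi_{if}(y_i-y_i^0)$ are equal, and their sum is $-\varepsilon u\cdot(y-y^0)$. Each is therefore at most $1/2$.

Let $Y\sim\mu_y$ and $Z_f=\sum_i\xi_{if}(Y_i-y_i)$. By part 3 of Lemma 4.2, $Y$ is starved if all $Z_f<1/2$. Since $\xi_{if}\ge0$,
$$
\sum_f\operatorname{Var}Z_f\le\sum_i v_ix_i^2\le6\lambda^2V_0+2\varepsilon^2\cdot128N\le N/2.
$$
By the inequalities of Harris and Cantelli, $Y$ is starved with probability at least
$$
\prod_f(1+4\operatorname{Var}Z_f)^{-1}\ge e^{-2N}.
$$

By Bernstein's inequality, the condition on $|Y|$ fails with probability at most
$$
2\exp\Big(-\frac{\sigma^2/4}{6V_0+\sigma/3}\Big)\le e^{-10N}.
$$
Since $u\cdot y^0=\theta\sum_{i\in\Omega}u_i^2$, the variable $u(Y)$ has mean at most $48N$ and variance at most $128N$. Bernstein's inequality also gives $\Pr(u(Y)>120N)\le e^{-10N}$. Hence $\mu_y(\mathcal E)\ge e^{-3N}$. As $V(y^0)\le2k$, Lemma 4.3 yields
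$$
\mu_{y^0}(\mathcal E)\ge e^{-O(N)}\rho^N.
$$

Starved sets are closed under subsets, so their proportion at any size $j\ge k$ is at most $U$. Part 4 of Lemma 4.2 now gives
$$
\mu_{y^0}(\mathcal E)\le e^{300N}\,U\,\Pr\big(k\le\mathrm{Bin}(n,\theta)\le k+\sigma\big)\le e^{300N}\,U\cdot O(\sqrt N\rho).
$$
Comparing the last two displays proves (7.3). In this range $p/q\ge5/7$, so (7.3) implies the stated bound.

*Lower bound for large margins.* Suppose $\sigma>2k/5$. Put $k'=\max\{k,\lfloor qn/2\rfloor\}$ and $\sigma'=2k'/5$. Then $320N\le k'\le n/2$, $k'\ge qn/3$ and $k'+\sigma'\le qn$. We may apply (7.3) to $(k',\sigma')$, for which the corresponding $\rho$ equals $1$. It shows that a proportion at least $e^{-O(N)}$ of the $k'$-sets is starved. The Bollobás–Thomason inequality gives $U\ge e^{-O(Nk/k')}\ge e^{-O(Np/q)}$. ∎

**Proof of Theorem 5.2.** Implied constants may now depend on $N$. Put
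$$
\kappa=\frac{\sqrt{k(1-p)}}\sigma\to\infty,\qquad c_N=\frac{N^{N/2}}{(N-1)!\,(2\pi)^{(N-1)/2}}.
$$
We must show that $\kappa^{N-1}U^*\to c_N$.

For the equal blocks above, there are $(1+o(1))\sigma^{N-1}/(N-1)!$ admissible vectors $(j_f)$. Each has $j_f=pn_f+O(\sigma)$, so the left side of (7.2) is $(1+o(1))N^{N/2}(2\pi k(1-p))^{-(N-1)/2}$. Thus $\kappa^{N-1}U\to c_N$ for these blocks.

Now take arbitrary distributions $P_f$. It suffices to prove the lower bound and the structural claim along some subsequence of any given subsequence, so we pass to subsequences freely.

*Step 1: a determinant bound.* Fix a continuous $w_0:\mathbb R^N\to[0,1]$ that is supported in $(-1,1)^N$ and equals $1$ on the Euclidean ball of radius $1/2$. This ball contains a cube of fixed size in every orientation. Diagonalizing the covariance therefore gives $\eta_0>0$ such that
$$
\mathbb Ew_0(G)\ge2\eta_0\det(I+\operatorname{Cov}G)^{-1/2}
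$$
for every centered Gaussian $G$. Let $\delta_0\le1$ be given by Lemma 7.1 for $w_0$ and $\eta_0$.

Apply Lemma 4.2 with $\theta=p$, $\eta=\sigma$ and $\varepsilon=\delta_0/4$. Write $\xi_i=(\xi_{if})_f$ and $E=\{i:u_i>-1\}$. Since $\lambda\le N/\sigma\to0$, eventually $y_i^0\le3p/2$, $k/4\le V(y^0)\le k$, and $\|\xi_i\|_1\le2\varepsilon$ on $E$.

Center the vectors $\xi_i$, $i\in E$, at their mean under the weights $y_i^0(1-y_i^0)$, and let $\Sigma^0$ be the resulting covariance in Lemma 7.1. Centering does not change the random sum when $|Y|=k=\sum_i y_i^0$. That lemma shows that the family
$$
\mathcal E=\Big\{S\subseteq E:\ |S|=k,\ \Big\|\sum_i\xi_i(\mathbf 1_S(i)-y_i^0)\Big\|_\infty<1\Big\}
$$
satisfies $\mu_{y^0}(\mathcal E)\ge\eta_0(2\pi k)^{-1/2}\det(I+\Sigma^0)^{-1/2}$.

Every $S\in\mathcal E$ is starved. Since $\varepsilon u_i=\lambda-x_i$ on $E$, it also has $u(S)\le u\cdot y^0+N/\varepsilon\le2N/\varepsilon$. By part 4 of Lemma 4.2, there is a constant $c>0$ with
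$$
U\ge c\det(I+\Sigma^0)^{-1/2}. \tag{7.4}
$$

*Step 2: light and heavy elements.* Let $\delta=\sigma^{-1/2}+\kappa^{-1/2}$. Eventually $\lambda\le\delta<\varepsilon$. Put $H=\{i:x_i>\lambda+\delta\}$ and $L=\Omega\setminus H\subseteq E$. On $H$ we have $x_i\le2(x_i-\lambda)$ and $|u_i|\ge\delta$. Part 2 of Lemma 4.2 therefore gives
$$
p\sum_{E}(x_i-\lambda)^2\le N,\qquad p\sum_{H\cap E}x_i^2\le4N,\qquad p\sum_{\Omega\setminus E}x_i\le2N, \tag{7.5}
$$
$$
p\sum_Hx_i\le2N/\delta=O(\sqrt\kappa),\qquad p|H|\le2N/\delta^2=O(\kappa). \tag{7.6}
$$

Let $\bar\xi$ and $\bar x$ be the averages of $\xi_i$ and $x_i$ over $L$. Define
$$
\Sigma=p(1-p)\sum_L(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top.
$$
A second-moment matrix is smallest when taken about the mean, and $\|\xi_i-\bar\xi\|_1\le2x_i$ on $H$. Hence (7.5) gives
$$
\Sigma^0\preceq3\Sigma+O(1)I,\qquad\mathbf 1^\top\Sigma\mathbf 1\le N.
$$
In particular, (7.4) holds with $\Sigma$ in place of $\Sigma^0$, after changing $c$.

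*Step 3: the limiting covariance.* Put $\zeta_i=\sigma\xi_i$. The average of $\zeta_i$ over $\Omega$ is $(\sigma/s_f)_f$, whose coordinates sum to at most $N$. Assume that it converges to $\beta$, and put $B=\sum_f\beta_f$. By (7.6), $|H|/n\to0$ and $\frac1n\sum_H\|\zeta_i\|_1\to0$. Together with (7.5), this gives
$$
\frac1n\sum_L\zeta_i\to\beta,\qquad\frac1n\sum_L(\|\zeta_i\|_1-B)^2\to0. \tag{7.7}
$$

The matrices $\Sigma/\kappa^2=\frac1n\sum_L(\zeta_i-\sigma\bar\xi)(\zeta_i-\sigma\bar\xi)^\top$ are thus bounded. Assume that they converge to $\Sigma_\infty$. For a nonnegative vector $\zeta$, Cauchy–Schwarz gives $\zeta\zeta^\top\preceq\|\zeta\|_1\operatorname{diag}\zeta$. By (7.7),
$$
\Sigma_\infty\preceq B\operatorname{diag}\beta-\beta\beta^\top. \tag{7.8}
$$

Let a prime denote restriction to the first $N-1$ coordinates, and put $\Delta=\det\Sigma_\infty'$. Replace the last coordinate by the sum of all coordinates and apply Fischer's determinant inequality. This gives
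$$
\det(I+\Sigma)=O\big(\det(I+\Sigma')(1+\mathbf 1^\top\Sigma\mathbf 1)\big).
$$
If $\Delta=0$, the right side is $o(\kappa^{2N-2})$, so (7.4) gives $\kappa^{N-1}U\to\infty$. We may therefore assume that $\Delta>0$. Then $B>0$, and (7.8) and the AM–GM inequality give
$$
\Delta\le B^{N-2}\prod_f\beta_f\le B^{2N-2}N^{-N}. \tag{7.9}
$$
Also $\det(I+\Sigma)\ge\det(I+\Sigma')$, so $\det(I+\Sigma)^{-1/2}=O(\kappa^{1-N})$.

*Step 4: the constant.* Let $Y\sim\mu_p$, and let $Z_L$ and $Z_H$ be the sums of $(Y_i-p)(\xi_i-\bar\xi)$ over $L$ and $H$. When $|Y|=k$, the set $Y$ is starved exactly when $(Z_L+Z_H)_f<\sigma/s_f$ for all $f$. Take any continuous $w:\mathbb R^N\to[0,1]$ with compact support in $\{z:z_f<\beta_f\text{ for all }f\}$. Then eventually
$$
U\ge\mathbb E\big[w(Z_L+Z_H)\,\big|\,|Y|=k\big].
$$

By (7.6) and the inequalities of Markov and Chebyshev, the event
$$
\mathcal G=\Big\{\|Z_H\|_1\le\kappa^{3/4},\ \big||Y\cap H|-p|H|\big|\le k^{3/8}\Big\}
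$$
has probability $1-o(1)$. Condition on $Y\cap H$ and apply Lemma 7.1 on $L$, where $\|\xi_i-\bar\xi\|_1\le4\delta\to0$ and $V=(1+o(1))k(1-p)$. For an independent $G\sim\mathcal N(0,\Sigma)$, we get
$$
U\ge(1-o(1))\,\mathbb E\big[w(G+Z_H)\mathbf 1_{\mathcal G}\big]-o(\kappa^{1-N}). \tag{7.10}
$$

Write $\mathbf 1\cdot G=r\cdot G'+G_0$, with $G_0$ a centered Gaussian independent of $G'$. Since $\mathbf 1^\top\Sigma\mathbf 1\le N$ and $\Delta>0$, we have $\operatorname{Var}G_0\le N$ and $\|r\|=O(1/\kappa)$. Consider the mean-zero variable
$$
X=G_0+\mathbf 1\cdot Z_H=G_0+\sum_H(x_i-\bar x)(Y_i-p).
$$
By (7.5), it is the sum of a variable bounded in $L^2$ and the nonnegative variable $\sum_{\Omega\setminus E}(x_i-\bar x)Y_i$, which has bounded mean. The variables $X$ are therefore tight, and their negative parts are uniformly integrable. Along a subsequence they converge in distribution to some $X_\infty$ with $\mathbb EX_\infty\le0$.

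The density of $G'$ is $(1+o(1))(2\pi\kappa^2)^{-(N-1)/2}\Delta^{-1/2}$, uniformly at points of norm $O(\kappa^{3/4})$. At those points $r\cdot G'=o(1)$. Substituting $z=G'+Z_H'$ in (7.10) gives
$$
\liminf\kappa^{N-1}U\ge\frac{1}{(2\pi)^{(N-1)/2}\sqrt\Delta}\ \mathbb E\int_{\mathbb R^{N-1}}w\Big(z,\ X_\infty-\sum_{f<N}z_f\Big)\,dz.
$$
Let $w$ increase to the indicator of $\{z:z_f<\beta_f\text{ for all }f\}$. The integral increases to the simplex volume $(B-X_\infty)_+^{N-1}/(N-1)!$. Jensen's inequality and (7.9) now give
$$
\liminf\kappa^{N-1}U\ge\frac{B^{N-1}}{(N-1)!\,(2\pi)^{(N-1)/2}\sqrt\Delta}\ge c_N.
$$

*Step 5: the optimal algorithms.* Suppose that $\kappa^{N-1}U\to c_N$. Then $\Delta>0$ and both inequalities in (7.9) are equalities. Hence all $\beta_f=B/N$, and the two sides of (7.8) agree on the first $N-1$ coordinates. Both sides annihilate $\mathbf 1$, so they are equal. Their off-diagonal entries give
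$$
\frac1n\sum_L\zeta_{if}\zeta_{ig}\to0\qquad(f\ne g).
$$

Assign each $i$ to a block $\Omega_f$ for which $\zeta_{if}$ is largest. Over $L$, the other coordinates of $\zeta_i$ tend to $0$ in mean square, and by (7.7) the largest tends to $B$ in mean square. The contribution of $H$ is negligible by Step 3, so
$$
\frac1n\sum_{i\in\Omega}|\zeta_{if}-B\mathbf 1_{\Omega_f}(i)|\to0.
$$
Since $nP_f(i)=\zeta_{if}s_f/\sigma$ and $\sigma/s_f\to B/N$, the structural claim follows. ∎

**Proof of Theorem 5.3.** Put $K=k+N-1$. Suppose that pairs of positive integers $(r_f,m_f)$ sum to $(K,n)$, and let the $P_f$ be uniform on disjoint blocks of sizes $m_f$. Since $\sum_f(r_f-1)=k-1$, every target has at least $r_f$ elements in some block $f$. Hence
$$
Q\ge\min_f r_f/m_f. \tag{7.11}
$$
If $K=n$, one pair $(k,k)$ and $N-1$ pairs $(1,1)$ give $Q=1$. Extra resources cannot lower $Q$, which settles the case $K>n$.

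Assume $K\le n$, and let $a(b)=\lceil(bK-N+1)/n\rceil$, so that $1\le a(b)\le b$. Choose the smallest $b\le n$ minimizing $a(b)/b$, and put $a=a(b)$. Since $a(n)\le K$, we have $a/b\le K/n$. Therefore
$$
e:=bK-an\in\{0,1,\dots,N-1\}.
$$
If $\gcd(K,n)\ge N$, this forces $e=0$ and $a/b=K/n$.

The integers $a$ and $b$ are coprime, since a common divisor $g>1$ would give $a(b/g)\le a/g$. If $a=b$, then $K=n$ and we are done. So assume $a<b$.

For the upper bound, apply the theorem of Bogdanov and Chelnokov to the vectors $(P_f(i))_f$ with the fraction $(b-a)/b$. It gives a set $S$ with $P_f(S)\ge1-a/b$ for all $f$, and
$$
|S|\le N-1+\Big\lceil\frac{(b-a)n-N+1}{b}\Big\rceil\le n-k,
$$
where the last step uses $e\le N-1$. Any target disjoint from $S$ shows that $Q\le a/b$.

For the lower bound, choose integers $1\le b'<b$ and $a'\ge0$ with $ab'-a'b=1$. Then $a'/b'<a/b\le a(b')/b'$, so $a'<a(b')$. This means that
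$$
\alpha:=b'K-a'n\ge N.
$$
Direct expansion gives $(K,n)=\alpha(a,b)-e(a',b')$. Take the following $N$ pairs:

- $e$ copies of $(a-a',\,b-b')$;
- $N-1-e$ copies of $(a,b)$;
- one copy of $(\alpha-N+1)(a,b)$.

They sum to $(K,n)$. Since $b(a-a')-a(b-b')=1$, each consists of positive integers whose ratio is at least $a/b$. By (7.11), $Q\ge a/b$. ∎
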